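# TANGENT AND NORMAL VECTORS TO FEASIBLE REGIONS WITH NONRESONANT SETS

Claude

*Autonomous unpublished manuscript*

Abstract. We study the tangent cone to $\{x\in A:F(x)\in B\}$ when none of $A$, $B$ and the graph of $F$ need be geometrically derivable. We treat metrically subregular systems in which $F$ is, for instance, Hadamard directionally differentiable, or Lipschitz into a finite dimensional space. An exact formula is proved if two of the three sets approach their tangent vectors on almost periodic sets of scales, with frequencies that do not resonate with a spectrum of the third. Every set in a separable Banach space has a spectrum of measure zero. Our conditions on $B$ are also necessary if the formula is to hold for every $A$ of the matching class. For nonresonant sets in Euclidean spaces, under strict differentiability and transversality, we describe the regular normal cone with no condition on convex hulls.

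2020 *Mathematics Subject Classification.* 49J52, 49J53, 90C26, 90C48, 43A60.

*Key words and phrases.* mathematical programming, tangent cones, normal cones, metric subregularity, almost periodic functions.

**1 Introduction** First order conditions for a constrained minimum are only as precise as our knowledge of the tangent cone to the feasible set. Let $X$, $Y$ be Banach spaces, $A\subset X$, $B\subset Y$ closed sets and $F$ a mapping from $X$ into $Y$. Consider the minimization of a function over

$$\mathcal D=\{x\in A:F(x)\in B\}.\tag{1}$$

At $\bar x\in\mathcal D$, one wishes to compute the tangent cone from the three data separately, by the formula

$$T_{\mathcal D}(\bar x)=\{w\in T_A(\bar x):DF(\bar x)(w)\cap T_B(F(\bar x))\neq\emptyset\},\tag{2}$$

where $DF(\bar x)$ is the graphical derivative. For smooth $F$ the right hand side is $T_A(\bar x)\cap\nabla F(\bar x)^{-1}T_B(F(\bar x))$.

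Proofs of (2) use a constraint qualification and some regularity of the data. Borwein [7] assumed metric regularity, strict differentiability of $F$ and Clarke regularity of $A$ and $B$. Sekiguchi and Takahashi [15] kept metric regularity and required only that $F$ be locally Lipschitz and that $A$, $B$ and $\operatorname{gph}F$ be *geometrically derivable*. The constraint qualification has since been weakened to metric subregularity [9], [4], [3], and to subregularity along rays [13]. As for the data, it is enough that $F$ be smooth and one of $A$, $B$ be derivable [1], [9], [4]. In the general results known to us, at most one of the three sets may fail to be derivable.

The reason is that a set approaches a tangent vector only at certain scales, and (2) needs scales common to all three sets. A derivable set offers every small scale. We show that it suffices to offer an almost periodic set of logarithmic scales, provided that there is no resonance.

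For each subgroup $\Lambda$ of $\mathbb R$ we introduce *$\Lambda$-derivability*, which is geometrical derivability when $\Lambda=\{0\}$. We also attach *spectra* to an arbitrary set, and prove that in a separable space a spectrum of measure zero always exists. Theorem 6 gives (2) under a subregularity condition, a mild condition on the difference quotients of $F$, and a nonresonance condition between two groups and one spectrum. The earlier formulae correspond to trivial groups. For example, let $B$ be any closed subset of a separable space. Then (2) holds for all metrically subregular systems with smooth $F$ and self-similar $A$, unless the ratio of $A$ lies in a null set depending only on $B$ and $F(\bar x)$.

Theorem 9 is a converse. For every $\Lambda$, each of our two conditions on $B$ is necessary if $A$ ranges over the matching class, even among metrically regular affine systems. In Section 4 we extend the normal cone formula of [15] to nonresonant sets in Euclidean spaces, and give a formula which does not need its condition on convex hulls.

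The idea that scalings with multiplicatively independent ratios behave independently goes back to Furstenberg [10]. The estimate behind null spectra is Weyl's [16].

**2 Preliminaries** Let $C$ be a subset of a real Banach space and $\bar x\in C$. Following [14], [15], the *tangent cone*, the *derivable cone* and the *regular tangent cone* are

$$T_C(\bar x)=\limsup_{t\searrow0}\frac{C-\bar x}{t},\quad \widetilde T_C(\bar x)=\liminf_{t\searrow0}\frac{C-\bar x}{t},\quad \widehat T_C(\bar x)=\liminf_{t\searrow0,\ C\ni x\to\bar x}\frac{C-x}{t}.$$

The set is *geometrically derivable* at $\bar x$ if the first two cones agree. We write $v\in DF(\bar x)(w)$ when $(w,v)\in T_{\operatorname{gph}F}(\bar x,F(\bar x))$. The polar of a cone $K$ is denoted by $K^\circ$. In a Euclidean space, $\widehat N_C(\bar x)=T_C(\bar x)^\circ$ is the *regular normal cone*.

For a vector $w$, put $h(t)=d(\bar x+tw,C)$ and $p(s)=e^sh(e^{-s})$. The *scale sets* of $w$ are

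$$R_C(w,\varepsilon)=\{s\in\mathbb R:p(s)<\varepsilon\},\qquad\varepsilon>0.$$

We call a set of real numbers *cofinal* if it is not bounded above. Thus $w\in T_C(\bar x)$ if and only if all its scale sets are cofinal, and $w\in\widetilde T_C(\bar x)$ if and only if each of them contains all large numbers. Clearly

$$R_C(w',\varepsilon)\subset R_C(w,\varepsilon+\|w-w'\|).\tag{3}$$

For almost every $s$ we have

$$p'(s)=h(t)/t-h'(t),\qquad t=e^{-s},\tag{4}$$

so $p$ is Lipschitz with constant $2\|w\|$.

Let $C_b$ be the space of bounded continuous complex functions on $\mathbb R$ with the supremum norm, and let $e_\xi(s)=e^{i\xi s}$. A *mean on* a cofinal set $R$ is a linear functional $\mu$ on $C_b$ such that, for every real $g$, the value $\mu(g)$ is real and

$$\mu(g)\le\limsup_{R\ni s\to\infty}g(s).$$

Such a functional is positive and bounded, and $\mu(1)=1$. It is also a mean on every set containing all large points of $R$. Probability measures $\nu_n$ on $R\cap[n,\infty)$ *generate* a mean on $R$, namely the limit of $\int g\,d\nu_n$ along a fixed free ultrafilter.

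Means can be weighted. If $\mu$ is a mean on $R$, $0\le u\in C_b$ and $\mu(u)>0$, then

$$R\cap\{u>0\}\text{ is cofinal, and }g\mapsto\mu(ug)/\mu(u)\text{ is a mean on it.}\tag{5}$$

Indeed, if this set were not cofinal we would have $\mu(u)\le0$. If $c$ exceeds the upper limit of a real $g$ along it, then $u(g-c)\le0$ at all large points of $R$, and so $\mu(ug)\le c\mu(u)$.

For an additive subgroup $\Lambda$ of $\mathbb R$, let $AP(\Lambda)$ be the closed linear span of $\{e_\xi:\xi\in\Lambda\}$. It is a translation invariant algebra, closed under conjugation. It contains $g^+=\max\{g,0\}$ whenever it contains the real function $g$. Continuous functions of period $\tau$ belong to $AP((2\pi/\tau)\mathbb Z)$. We put

$$P(\Lambda)=\{u\in AP(\Lambda):u\ge0,\ u\not\equiv0\}.$$

Let $M$ be the mean on $\mathbb R$ generated by averaging over $[n,2n]$. Then $M(e_\xi)=0$ for $\xi\ne0$. On $AP(\mathbb R)$ it is Bohr's mean value, and averages over any intervals with lengths tending to infinity converge to it. We use the classical fact that $M(u)>0$ for all $u\in P(\mathbb R)$; see [6].

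**Definition.** Let $\Lambda$ be a subgroup and $\Sigma$ a subset of $\mathbb R$.

(1) $C$ is *$\Lambda$-derivable* at $\bar x$ if, for every $w\in T_C(\bar x)$ and $\varepsilon>0$, there is $u\in P(\Lambda)$ such that $R_C(w,\varepsilon)$ contains all large $s$ with $u(s)>0$.

(2) $\Sigma$ is a *spectrum* of $C$ at $\bar x$ if, for every $w\in T_C(\bar x)$ and $\varepsilon>0$, there is a mean $\mu$ on $R_C(w,\varepsilon)$ with $\mu(e_\xi)=0$ for all $\xi\notin\Sigma$.

Both notions are unchanged under equivalent norms. Since $P(\{0\})$ consists of the positive constants, $\{0\}$-derivability is geometrical derivability. Every spectrum contains $0$, and $\mathbb R$ is always a spectrum.

Let $0<\rho<1$. We call $C$ *self-similar at $\bar x$ with ratio $\rho$* if $d(\bar x+x,C)-d(x,K)=o(\|x\|)$ as $x\to0$, for some nonempty set $K$ with $\rho K=K$. We write $\Lambda_\rho=(2\pi/\log\rho)\mathbb Q$.

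**Proposition 1.** *Let $0<\rho<1$ and $\tau=-\log\rho$.*

(1) *If $C$ is self-similar at $\bar x$ with ratio $\rho$, then it is $(2\pi/\tau)\mathbb Z$-derivable, and hence $\Lambda_\rho$-derivable, at $\bar x$.*

(2) *Let $G\subset\mathbb R^n\times\mathbb R$ be semialgebraic and $G_r=\{x:(x,r)\in G\}$. Then the closure $C$ of $\bigcup_{k=0}^\infty G_{\rho^k}$ is $\Lambda_\rho$-derivable at each of its points.*

*Proof.* Let $w\in T_C(\bar x)$ and $\varepsilon>0$.

(1) The function $p_0(s)=e^sd(e^{-s}w,K)$ is continuous with period $\tau$, and $p(s)-p_0(s)\to0$ as $s\to\infty$. Hence $\min p_0=0$, and we can take $u=(\varepsilon/2-p_0)^+$.

(2) The set $H=\{(t,r):t,r>0,\ d(\bar x+tw,G_r)<\varepsilon t/2\}$ is semialgebraic. It contains points $(t_n,\rho^{k_n})$ with $t_n\to0$. If $\{k_n\}$ takes a value $k$ infinitely often, the semialgebraic set $\{t:(t,\rho^k)\in H\}$ contains all small $t>0$, and we take $u=1$.

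Otherwise $(0,0)$ lies in the closure of $H$. The Nash curve selection lemma [5] gives an analytic arc which starts at $(0,0)$ and then runs in $H$. Along it $t\sim cr^q$ for some $c>0$ and rational $q>0$, and $r$ takes all small positive values. Taking $r=\rho^k$, we find points $qk\tau-\log c+o(1)$ in $R_C(w,\varepsilon/2)$. Since $p$ is Lipschitz, there is $\eta>0$ such that $R_C(w,\varepsilon)$ contains the $\eta$-neighborhood of $qk\tau-\log c$ for all large $k$. We take $u(s)=(\eta-d(s+\log c,q\tau\mathbb Z))^+$. □

Let $C$ be a closed subset of a Euclidean space. It is *semismooth\** at $\bar x$ if, for each $\eta>0$, we have $|\langle x^*,x-\bar x\rangle|\le\eta\|x^*\|\|x-\bar x\|$ for all $x\in C$ near $\bar x$ and $x^*\in\widehat N_C(x)$; see [12, Proposition 3.2]. We denote the Lebesgue measure of a set $I$ by $|I|$.

**Proposition 2.** *The following assertions hold at $\bar x\in C$.*

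(1) *If the space is separable, then $C$ has a spectrum of Lebesgue measure zero.*

(2) *Suppose the space is separable and, for each scale set $R$ of each tangent vector, there are $c>0$ and bounded intervals $I_n\subset[n,\infty)$ with $|I_n|\to\infty$ and $|R\cap I_n|\ge c|I_n|$. Then $C$ has a countable spectrum.*

(3) *If $C$ is $\Lambda$-derivable, then $\Lambda$ is a spectrum of $C$.*

(4) *If $C$ is a closed semismooth\* subset of a Euclidean space, then $\{0\}$ is a spectrum of $C$.*

*Proof.* For the first two assertions, choose a dense sequence $\{w_j\}$ in $T_C(\bar x)$. By the inclusion (3), every scale set of a tangent vector contains one of the countably many sets $R_C(w_j,1/k)$. So it suffices to find, on each such set $R$, a mean $\mu$ for which $\{\xi:\mu(e_\xi)\ne0\}$ is null or countable, respectively. The union of these sets is then a spectrum.

(1) Choose $s_n\in R$ with $s_1\ge1$ and $s_{n+1}\ge s_n+1$. Let $\nu_n$ be the uniform probability on $\{s_{n+1},\dots,s_{n+n^2}\}$, and put $\phi_n(\xi)=\int e_\xi\,d\nu_n$. Since $|s_j-s_k|\ge|j-k|$,

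$$\int_{\mathbb R}|\phi_n(\xi)|^2e^{-\xi^2}d\xi=\frac{\sqrt\pi}{n^4}\sum_{j,k=n+1}^{n+n^2}e^{-(s_j-s_k)^2/4}\le\frac{\sqrt\pi}{n^2}\sum_{l\in\mathbb Z}e^{-l^2/4}.$$

These bounds are summable in $n$. Hence $\phi_n(\xi)\to0$ for almost every $\xi$, and the mean generated by $\{\nu_n\}$ is as required.

(2) Let $\mu$ be generated by averaging over $R\cap I_n$. For distinct $\xi_1,\dots,\xi_N$, put $g=\sum_j\overline{\mu(e_{\xi_j})}e_{\xi_j}$ and $\sigma=\sum_j|\mu(e_{\xi_j})|^2$. The Cauchy–Schwarz inequality gives

$$\sigma^2=|\mu(g)|^2\le\mu(|g|^2)\le c^{-1}M(|g|^2)=c^{-1}\sigma.$$

Thus $\sigma\le1/c$, and $\mu(e_\xi)\ne0$ for at most countably many $\xi$.

(3) Take $u\in P(\Lambda)$ for a given scale set. By (5), $g\mapsto M(ug)/M(u)$ is a mean on that scale set. It vanishes at $e_\xi$ for $\xi\notin\Lambda$.

(4) We may assume $\bar x=0$. Let $w\in T_C(0)$, and let $h$ be differentiable at $t=e^{-s}$. If $h(t)=0$, then $h'(t)=0$ and $p'(s)=0$. Otherwise we argue as in [12, Proposition 3.9]. Let $x\in C$ be nearest to $tw$. Then $\|x\|\le2t\|w\|$, and $x^*=(tw-x)/h(t)$ is a unit vector in $\widehat N_C(x)$. Since $h(t')\le\|t'w-x\|$ with equality at $t'=t$, we have $h'(t)=\langle x^*,w\rangle$. By formula (4), $p'(s)=-\langle x^*,x\rangle/t$, which tends to $0$ as $s\to\infty$.

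As $\liminf_{s\to\infty}p(s)=0$, every scale set of $w$ therefore contains intervals $I_n\subset[n,\infty)$ of length $n$. Averaging over them generates the required mean. □

**3 Tangent vectors to feasible sets** Let $\mathcal D$ be given by (1), $\bar x\in\mathcal D$ and $\bar y=F(\bar x)$. The sets $A$, $\operatorname{gph}F$, $B$ and $\mathcal D$ are always considered at $\bar x$, $(\bar x,\bar y)$, $\bar y$ and $\bar x$, respectively. Put $S(x)=F(x)-B$ for $x\in A$ and $S(x)=\emptyset$ otherwise. The system is *metrically regular* if, for some $k>0$,

$$d(x,S^{-1}(y))\le k\,d(y,S(x))$$

for all $(x,y)$ near $(\bar x,0)$. It is *metrically subregular* if this holds for $y=0$ and $x$ near $\bar x$. We first recall the two results closest to ours.

**Theorem 3 ([15, Theorem 5]).** *Suppose the system is metrically regular, $F$ is Lipschitz near $\bar x$, $DF(\bar x)$ has nonempty values, and $A$, $B$, $\operatorname{gph}F$ are geometrically derivable. Then $\mathcal D$ is geometrically derivable and*

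$$T_{\mathcal D}(\bar x)=\{w\in T_A(\bar x):DF(\bar x)(w)\subset T_B(\bar y)\}.$$

Here $F$ is Hadamard directionally differentiable, that is, $t^{-1}(F(\bar x+tw')-\bar y)$ has a limit as $t\searrow0$ and $w'\to w$, for every $w$. So this formula is (2).

The nonemptiness assumption is not stated in [15]. It is automatic if $\dim Y<\infty$, but is needed in general. For $X=A=\mathbb R$, $Y=\mathbb R\times L^1(\mathbb R)$, $F(t)=(t,\chi_{[0,|t|]})$ and $B=(-\infty,0]\times L^1(\mathbb R)$, the other assumptions hold at $0$. Yet $DF(0)(1)=\emptyset$ and $1\notin T_{\mathcal D}(0)$.

**Theorem 4 ([9, Theorem 3.1]).** *Suppose the system is metrically subregular and $F$ is continuously Fréchet differentiable. Then $T_{\mathcal D}(\bar x)$ contains both $T_A(\bar x)\cap\nabla F(\bar x)^{-1}\widetilde T_B(\bar y)$ and $\widetilde T_A(\bar x)\cap\nabla F(\bar x)^{-1}T_B(\bar y)$. In particular,* (2) *holds if $A$ or $B$ is geometrically derivable.*

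We work under the following two conditions.

**(F)** For every $w\in X$, we have $t^{-1}\|F(\bar x+tw')-F(\bar x+tw)\|\to0$ as $t\searrow0$ and $w'\to w$. Moreover $\{t_n^{-1}(F(\bar x+t_nw)-\bar y)\}$ has a convergent subsequence whenever $t_n\searrow0$.

**(Q)** If $t_n\searrow0$, $x_n\in A$, $t_n^{-1}(x_n-\bar x)$ converges and $t_n^{-1}d(F(x_n),B)\to0$, then $t_n^{-1}d(x_n,\mathcal D)\to0$.

Condition (F) holds if $F$ is Lipschitz near $\bar x$ and $\dim Y<\infty$. It also holds if $F$ is Hadamard directionally differentiable at $\bar x$, and then $\operatorname{gph}F$ is geometrically derivable. Condition (Q) follows from metric subregularity. Under (F), it also follows from the directional versions of subregularity in [11], [13], imposed in all nonzero directions.

The next lemma is the only place where these conditions are used. Its proof is the argument of [7] and [15], with the scales recorded.

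**Lemma 5.** *Assume* (F) *and* (Q)*. Then the inclusion $\subset$ holds in* (2)*. Moreover, for every $w\in X$, $v\in Y$ and $\varepsilon>0$, there is $\delta>0$ such that $R_{\mathcal D}(w,\varepsilon)$ contains all large points of*

$$R_A(w,\delta)\cap R_{\operatorname{gph}F}((w,v),\delta)\cap R_B(v,\delta).\tag{6}$$

*Proof.* Let $x_n\in\mathcal D$, $t_n\searrow0$ and $t_n^{-1}(x_n-\bar x)\to w$. Then $w\in T_A(\bar x)$. By (F), a subsequence of $t_n^{-1}(F(x_n)-\bar y)$ converges, and its limit lies in $DF(\bar x)(w)\cap T_B(\bar y)$.

Suppose the second assertion fails. For each $n$, take $s_n\ge n$ which belongs to (6) with $\delta=1/n$ but not to $R_{\mathcal D}(w,\varepsilon)$. With $t_n=e^{-s_n}$, there are $a_n\in A$, $x_n\in X$ and $b_n\in B$ such that

$$\frac{a_n-\bar x}{t_n}\to w,\quad\frac{x_n-\bar x}{t_n}\to w,\quad\frac{F(x_n)-\bar y}{t_n}\to v,\quad\frac{b_n-\bar y}{t_n}\to v.$$

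By (F), $\|F(a_n)-F(x_n)\|=o(t_n)$, and hence $d(F(a_n),B)=o(t_n)$. By (Q), $d(a_n,\mathcal D)=o(t_n)$. Thus $s_n\in R_{\mathcal D}(w,\varepsilon)$ for large $n$, a contradiction. □

We can now prove the main result.

**Theorem 6.** *Assume* (F) *and* (Q)*. Let $C_1,C_2,C_3$ be the sets $A$, $\operatorname{gph}F$, $B$ in any order. Suppose $C_1$ is $\Lambda_1$-derivable, $C_2$ is $\Lambda_2$-derivable, $\Sigma$ is a spectrum of $C_3$, and the following nonresonance condition holds:*

$$\xi_1\in\Lambda_1,\quad\xi_2\in\Lambda_2,\quad\xi_1+\xi_2\in\Sigma\quad\Longrightarrow\quad\xi_1=\xi_2=0.\tag{7}$$

*Then*

$$T_{\mathcal D}(\bar x)=\{w\in T_A(\bar x):DF(\bar x)(w)\cap T_B(\bar y)\neq\emptyset\},$$

*and $\Lambda_1+\Lambda_2+\Sigma$ is a spectrum of $\mathcal D$. If in addition $\Sigma$ is a group and $C_3$ is $\Sigma$-derivable, then $\mathcal D$ is $(\Lambda_1+\Lambda_2+\Sigma)$-derivable.*

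*Proof.* Let $w\in T_A(\bar x)$, $v\in DF(\bar x)(w)\cap T_B(\bar y)$ and $\varepsilon>0$. Take $\delta$ from Lemma 5, and let $R_j$ be the scale set in (6) which corresponds to $C_j$. For $j=1,2$, choose $u_j\in P(\Lambda_j)$ such that $R_j$ contains all large points of $\{u_j>0\}$. Choose a mean $\mu$ on $R_3$ with $\mu(e_\xi)=0$ for $\xi\notin\Sigma$.

For $\xi_1\in\Lambda_1$ and $\xi_2\in\Lambda_2$ we have

$$\mu(e_{\xi_1}e_{\xi_2})=M(e_{\xi_1})M(e_{\xi_2}).$$

Indeed, both sides equal $1$ if $\xi_1=\xi_2=0$, and otherwise both vanish by (7). Bilinearity and continuity give

$$\mu(u_1u_2)=M(u_1)M(u_2)>0.$$

By (5), the set $R_3\cap\{u_1u_2>0\}$ is cofinal and carries the mean $\mu'(g)=\mu(u_1u_2g)/\mu(u_1u_2)$. Its large points lie in (6), and hence in $R_{\mathcal D}(w,\varepsilon)$. Since $\varepsilon$ is arbitrary, $w\in T_{\mathcal D}(\bar x)$. Together with Lemma 5, this proves the formula. In particular, the construction applies to every $w\in T_{\mathcal D}(\bar x)$.

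If $\xi\notin\Lambda_1+\Lambda_2+\Sigma$, then $\mu(e_{\xi_1+\xi_2+\xi})=0$ for all $\xi_j\in\Lambda_j$, and so $\mu'(e_\xi)=0$. Since $\mu'$ is a mean on $R_{\mathcal D}(w,\varepsilon)$, the assertion on the spectrum follows.

For the last assertion, choose $u_3\in P(\Sigma)$ for $R_3$. By (7), a relation $\xi_1+\xi_2+\xi_3=0$ with $\xi_1\in\Lambda_1$, $\xi_2\in\Lambda_2$, $\xi_3\in\Sigma$ forces all three terms to vanish. As above, we obtain $M(u_1u_2u_3)=M(u_1)M(u_2)M(u_3)>0$. Thus $u_1u_2u_3\in P(\Lambda_1+\Lambda_2+\Sigma)$, and all large points at which it is positive lie in $R_{\mathcal D}(w,\varepsilon)$. □

Theorem 3 is the case $\Lambda_1=\Lambda_2=\Sigma=\{0\}$. The equality in Theorem 4 is the case $\Lambda_1=\Lambda_2=\{0\}$, $\Sigma=\mathbb R$. Proposition 2 allows us to use nontrivial groups while still assuming nothing about the third set.

**Corollary 7.** *Let $Y$ be separable, $B\subset Y$ closed and $\bar y\in B$. There are null sets $E\subset(0,1)$ and $E'\subset(0,1)^2$, depending only on $B$ and $\bar y$, such that* (2) *holds for every system with $F(\bar x)=\bar y$ which satisfies* (F)*,* (Q) *and one of the following:*

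(a) *$\operatorname{gph}F$ is geometrically derivable and $A$ is $\Lambda_\rho$-derivable with $\rho\notin E$;*

(b) *$A$ is $\Lambda_\rho$-derivable and $\operatorname{gph}F$ is $\Lambda_{\rho'}$-derivable with $(\rho,\rho')\notin E'$.*

*The set $E$ can be taken countable if $B$ is as in Proposition 2* (2)*, and empty if $B$ is as in Proposition 2* (4)*. If $B$ is $\Lambda_\sigma$-derivable, we can take $E=\{\rho:\log\rho/\log\sigma\in\mathbb Q\}$.*

*Proof.* Let $\Sigma$ be a null spectrum of $B$. The function $\lambda(\rho)=-2\pi/\log\rho$ is a diffeomorphism of $(0,1)$ onto $(0,\infty)$. Let $E$ consist of the $\rho$ with $q\lambda(\rho)\in\Sigma$ for some rational $q\ne0$. Let $E'$ consist of the $(\rho,\rho')$ with $q\lambda(\rho)+q'\lambda(\rho')\in\Sigma$ for some rational pair $(q,q')\ne(0,0)$. Both are countable unions of null sets, the second by Fubini's theorem. Outside them (7) holds, and Theorem 6 applies. The remaining assertions follow by using the other spectra in Proposition 2. □

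All three sets may indeed be nonderivable. Let $g$ be any Lipschitz function on $\mathbb R$ with $g(0)=0$. For $\theta>0$, put $g_\theta(t)=|t|\sin(\theta\log|t|)$ and $g_\theta(0)=0$. In $\mathbb R^2$ take

$$A=\operatorname{epi}g_\theta,\qquad F(t,z)=(t,z-g_{\theta'}(t)),\qquad B=\operatorname{epi}g.$$

The system is metrically regular at the origin, because feasibility is restored by increasing $z$ in proportion to the violation. The sets $A$ and $\operatorname{gph}F$ are self-similar and not geometrically derivable. By case (b), formula (2) holds for almost every $(\theta,\theta')$.

We turn to the converse of Theorem 6.

**Lemma 8.** *Let $Z\subset\mathbb R$, and suppose $Z\cap\{u>0\}$ is cofinal for every $u\in P(\Lambda)$. Then there is a mean $\mu$ on $Z$ with $\mu(e_\xi)=0$ for all $\xi\in\Lambda\setminus\{0\}$.*

*Proof.* Taking $u=1$ shows that $Z$ is cofinal. The functional $q(g)=\limsup_{Z\ni s\to\infty}g(s)$ is sublinear on the real functions in $C_b$. If $g\in AP(\Lambda)$ is real and $c<\sup g$, then $(g-c)^+\in P(\Lambda)$, so $q(g)\ge c$. Hence $q(g)\ge\sup g\ge M(g)$. By the Hahn–Banach theorem, the restriction of $M$ to the real functions in $AP(\Lambda)$ has a linear extension dominated by $q$. Its complexification is the required mean. □

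**Theorem 9.** *Let $B\subset Y$ be closed, $\bar y\in B$ and $\Lambda$ a subgroup of $\mathbb R$. Consider all metrically regular systems* (1) *with this $B$, where $X$ is any Banach space, $F$ is continuous and affine, and $F(\bar x)=\bar y$.*

(a) *Formula* (2) *holds for all such systems with $\Lambda$-derivable $A$ if and only if $B$ has a spectrum which meets $\Lambda$ only at $0$.*

(b) *Formula* (2) *holds for all such systems in which $A$ has a spectrum meeting $\Lambda$ only at $0$ if and only if $B$ is $\Lambda$-derivable.*

*Both equivalences remain true if* (2) *is replaced by the equality of the polars of its two sides.*

*Proof.* Sufficiency follows from Theorem 6. It is enough to prove necessity for the polar equality. We may assume $\bar y=0$.

Fix $v\in T_B(0)$ and $\varepsilon>0$, and put $R=R_B(v,\varepsilon)$. With each cofinal set $Z$ disjoint from $R$ we associate a system. Let $W$ be the closure of $\{e^{-s}:s\in Z\}$. In $X=\mathbb R\times Y\times\mathbb R$ with the sum norm, put

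$$A_Z=\{(t,y,z):t\in W,\ z\ge\|y-tv\|\},\qquad F(t,y,z)=y,\qquad\bar x=0.$$

Since $A_Z+(0,y',\|y'\|)\subset A_Z$ for all $y'\in Y$, this system is metrically regular with constant $2$.

The set $A_Z$ lies in the closed cone $K=\{(t,y,z):t\ge0,\ z\ge\|y-tv\|\}$. Let $w=(c,y,z)\in K$. Then $e^{-s}w\in A_Z$ for all $s$ if $c=0$, and for all $s\in Z+\log c$ if $c>0$. Hence $T_{A_Z}(0)=K$, and

$$\text{every scale set of a tangent vector to }A_Z\text{ contains a translate of }Z.\tag{8}$$

In particular, $(1,v,0)$ belongs to the right hand side of (2). On the other hand, $Z\cap R=\emptyset$ gives $d(tv,B)\ge\varepsilon t$ for all $t\in W$. So $z\ge\varepsilon t$ on $\mathcal D$. The functional $(t,y,z)\mapsto\varepsilon t-z$ therefore lies in $T_{\mathcal D}(0)^\circ$, and it is positive at $(1,v,0)$. Thus the polar equality fails for this system.

(a) Assume the polar equality for all systems with $\Lambda$-derivable $A$. Suppose $R\cap\{u>0\}$ is bounded above by $s_0$ for some $u\in P(\Lambda)$. The set $Z=\{s>s_0:u(s)>0\}$ is disjoint from $R$, and it is cofinal because $M(u)>0$. By (8), $A_Z$ is $\Lambda$-derivable, a contradiction. Hence Lemma 8 applies to $R$. Since $v$ and $\varepsilon$ were arbitrary, $(\mathbb R\setminus\Lambda)\cup\{0\}$ is a spectrum of $B$.

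(b) If $B$ is not $\Lambda$-derivable, we can choose $v$ and $\varepsilon$ so that $Z=\mathbb R\setminus R$ satisfies the hypothesis of Lemma 8. So do its translates. By (8), $(\mathbb R\setminus\Lambda)\cup\{0\}$ is a spectrum of $A_Z$, while the polar equality fails. □

For $\Lambda=\{0\}$, part (b) says that $B$ must be geometrically derivable if $A$ is unrestricted. So the derivability of $B$ in Theorem 4 can be weakened only by using information on $A$.

**Remark.** The null set $E$ in Corollary 7 may be forced to have Hausdorff dimension one. Let $B=\{0\}\cup\{e^{-2^n}:n\ge0\}\subset\mathbb R$ and $\bar y=0$. For $\varepsilon\le1/2$, every point of $R_B(1,\varepsilon)$ is within $2\varepsilon$ of some $2^n$. Fix $k\ge2$, and let $1/\tau$ have binary digit $1$ at all places $k,2k,3k,\dots$ after the point. Then $2^n/\tau$ avoids $(0,2^{-k})$ modulo $1$. So $Z=\tau(2^{-k-1}+\mathbb Z)$ misses $R_B(1,\varepsilon)$ for small $\varepsilon$. Since $e^{-\tau}A_Z=A_Z$, we must have $e^{-\tau}\in E$. These numbers $1/\tau$ form a set of dimension $1-1/k$, and $k$ is arbitrary.

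Nonresonance can also be applied to the objective function. It allows the Clarke derivative in [15, Proposition 7] to be replaced by the smaller subderivative

$$df(\bar x)(w)=\liminf_{t\searrow0,\ w'\to w}\frac{f(\bar x+tw')-f(\bar x)}{t}.$$

**Corollary 10.** *Suppose $\mathcal D$ is $\Lambda$-derivable, for instance by Theorem 6. Let $f$ be Lipschitz near $\bar x$, and let $\operatorname{epi}f$ have a spectrum at $(\bar x,f(\bar x))$ which meets $\Lambda$ only at $0$. If $\bar x$ is a local minimum of $f$ on $\mathcal D$, then $df(\bar x)(w)\ge0$ for all $w\in T_{\mathcal D}(\bar x)$.*

*Proof.* Suppose $w\in T_{\mathcal D}(\bar x)$ and $df(\bar x)(w)<r<0$. Then $(w,r)$ is tangent to $\operatorname{epi}f$. Given $\varepsilon>0$, take $u\in P(\Lambda)$ for $R_{\mathcal D}(w,\varepsilon)$ and a mean $\mu$ on $R_{\operatorname{epi}f}((w,r),\varepsilon)$ from the two hypotheses. Then $\mu(u)=M(u)>0$, so these scale sets have a cofinal intersection. Hence there are $t_n\searrow0$, $w_n\to w$, $w_n'\to w$ and $r_n\to r$ with

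$$\bar x+t_nw_n\in\mathcal D,\qquad f(\bar x+t_nw_n')\le f(\bar x)+t_nr_n.$$

Since $f$ is Lipschitz, $f(\bar x+t_nw_n)<f(\bar x)$ for large $n$, a contradiction. □

**4 Normal vectors to feasible sets** Now let $X$ and $Y$ be Euclidean spaces and $F$ strictly differentiable at $\bar x$. Put $L=\nabla F(\bar x)$ and $K=T_A(\bar x)\cap L^{-1}T_B(\bar y)$. The transversality condition

$$L\widehat T_A(\bar x)-\widehat T_B(\bar y)=Y\tag{9}$$

implies metric regularity; see [15, Section 4] and [14, Chapter 9]. In [15, Theorem 9], the formula

$$\widehat N_{\mathcal D}(\bar x)=L^*\widehat N_B(\bar y)+\widehat N_A(\bar x)\tag{10}$$

is derived from (9), geometrical derivability of both sets and the condition

$$\overline{\operatorname{conv}}\,K=\overline{\operatorname{conv}}\,T_A(\bar x)\cap L^{-1}\overline{\operatorname{conv}}\,T_B(\bar y).\tag{11}$$

We replace derivability by nonresonance, and we also describe the cone when (11) fails. For the latter we use convex subcones of the tangent cones, an idea of Benko and Gfrerer [2].

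**Theorem 11.** *Assume* (9)*. Suppose one of $A$, $B$ is $\Lambda$-derivable and the other has a spectrum which meets $\Lambda$ only at $0$. Then*

$$\widehat N_{\mathcal D}(\bar x)=\bigcap_{w\in K}\left\{L^*y^*+z^*:\ y^*\in\widehat T_B(\bar y)^\circ,\ z^*\in\widehat T_A(\bar x)^\circ,\ \langle y^*,Lw\rangle\le0,\ \langle z^*,w\rangle\le0\right\}.$$

*Moreover,* (10) *holds if and only if* (11) *holds.*

*Proof.* Theorem 6 gives $T_{\mathcal D}(\bar x)=K$, so $\widehat N_{\mathcal D}(\bar x)=K^\circ$. For convex cones $K_1\subset X$ and $K_2\subset Y$ with $LK_1-K_2=Y$, we have by [8, Corollary 3.3.13]

$$(K_1\cap L^{-1}K_2)^\circ=K_1^\circ+L^*K_2^\circ.\tag{12}$$

For a closed set $C$, the cone $\widehat T_C(\bar x)$ is convex [14], and $T_C(\bar x)+\widehat T_C(\bar x)\subset T_C(\bar x)$. Indeed, if $\bar x+t_nw_n\in C$ with $t_n\searrow0$, $w_n\to w$, and if $u\in\widehat T_C(\bar x)$, then $\bar x+t_nw_n+t_nu_n\in C$ for some $u_n\to u$.

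For $w\in K$, put $K_1(w)=\widehat T_A(\bar x)+\mathbb R_+w$ and $K_2(w)=\widehat T_B(\bar y)+\mathbb R_+Lw$. Then

$$w\in K_1(w)\cap L^{-1}K_2(w)\subset K.$$

So $K$ is the union of these cones, and $K^\circ$ is the intersection of their polars. By (9), formula (12) applies to each of them. This proves the first assertion.

By (9), formula (12) also applies to the closed convex hulls of $T_A(\bar x)$ and $T_B(\bar y)$. It shows that the two sides of (10) are the polars of the two sides of (11). The latter are closed convex cones, so the bipolar theorem gives the equivalence. □

**Corollary 12.** *Under the assumptions of Theorem 11, let $f$ be differentiable at $\bar x$ and have a local minimum on $\mathcal D$ there. Then for every $w\in K$ there are $y^*\in\widehat T_B(\bar y)^\circ$ and $z^*\in\widehat T_A(\bar x)^\circ$ such that*

$$\nabla f(\bar x)+L^*y^*+z^*=0,\qquad\langle y^*,Lw\rangle\le0,\qquad\langle z^*,w\rangle\le0.$$

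*If* (11) *holds, a single pair $y^*\in\widehat N_B(\bar y)$, $z^*\in\widehat N_A(\bar x)$ serves for all $w\in K$.*

*Proof.* Apply Theorem 11 to $-\nabla f(\bar x)\in\widehat N_{\mathcal D}(\bar x)$. □

We close with a problem in which resonance decides optimality. For $\theta>0$, consider

$$\begin{aligned}&\text{minimize }f(t,z)=z+t/2\\&\text{subject to }z\ge a(t):=|t|(1+\sin\log|t|),\\&\phantom{\text{subject to }}z\ge b(t):=|t|(1-\sin(\theta\log|t|)),\end{aligned}$$

where $a(0)=b(0)=0$. Here $A=\operatorname{epi}a$, $B=\operatorname{epi}b$, $F$ is the identity and $\bar x=(0,0)$. As $a$ and $b$ are Lipschitz, $(0,1)$ is interior to both regular tangent cones, so (9) holds. For every $\theta$,

$$T_A(\bar x)=T_B(\bar x)=\{z\ge0\},\qquad\widetilde T_A(\bar x)=\widetilde T_B(\bar x)=\{z\ge2|t|\}.$$

Theorem 3 does not apply. Theorem 4 supplies only the tangent vectors with $z\ge2|t|$, and $f$ is nonnegative on them. These cones cannot settle the question: for $\theta=1$ we have $z\ge|t|$ on $\mathcal D$, and the origin is a strict minimum.

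Now let $\theta$ be irrational. By Proposition 1, $A$ is $\mathbb Z$-derivable and $B$ is $\theta\mathbb Z$-derivable. Hence $\theta\mathbb Z$ is a spectrum of $B$, and it meets $\mathbb Z$ only at $0$. Theorems 6 and 11 give

$$T_{\mathcal D}(\bar x)=\{z\ge0\},\qquad\widehat N_{\mathcal D}(\bar x)=\{0\}\times(-\infty,0].$$

Since $-\nabla f(\bar x)=(-1/2,-1)$ lies outside the last cone, the origin is not a local minimum.
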